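# Frank-Wolfe Algorithms Are Nearly Optimal for Dominant Set Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe algorithms solve the quadratic problem of Dominant Set Clustering on $n$ objects to Frank-Wolfe gap $\epsilon$ in time $O(n/\epsilon^2)$. We prove that no algorithm is substantially faster. For all small $\epsilon$ and all $n\ge\epsilon^{-21}$, every randomized algorithm for this task must read $n/(\epsilon^2\operatorname{polylog}(1/\epsilon))$ similarities in the worst case. The algorithm may choose them adaptively, use unlimited computation, and return a saddle point. The bound holds even though some solution can always be verified from $O(n/\epsilon)$ similarities.

## 1 Introduction

Many clustering methods see their data only through pairwise similarities. The input is a set of objects $V=\{1,\dots,n\}$ and a *similarity matrix* $A=(a_{ij})$, which we take to be symmetric, with entries in $[0,1]$ and zero diagonal. For large $n$, evaluating the similarities is often the main cost.

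Dominant Set Clustering (DSC) [18] extracts one cluster at a time by locally maximizing $x^TAx$ over the simplex. A line of work has made this step cheaper. The original solver, replicator dynamics, uses the whole matrix in every iteration. The methods in [17, 5] work on small submatrices, and infection and immunization dynamics (InImDyn) [20] uses one column per iteration. Johnell and Chehreghani [15] identified InImDyn with away-steps Frank-Wolfe (FW). They also proved that standard and away-steps FW reduce the Frank-Wolfe gap at rate $O(1/\sqrt t)$. Started at a vertex, both reach gap $\epsilon$ in time $O(n/\epsilon^2)$.

There are good reasons to hope for more. The objective is only quadratic. When it is concave, $O(1/\epsilon)$ iterations suffice [6, 14], and solutions supported on $O(1/\epsilon)$ objects exist even when it is not. Moreover, an algorithm need not follow an ascent path or read whole columns. It could sample entries, try many starting points, or settle for a saddle point.

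In this paper, we show that in the worst case all these options save at most a polylogarithmic factor, once $n$ exceeds a fixed polynomial in $1/\epsilon$. In this range, the complexity of reaching gap $\epsilon$ is $n/\epsilon^2$ up to powers of $\log(1/\epsilon)$. Thus standard FW and InImDyn are nearly optimal among all algorithms. We know of no earlier lower bound of this order for the problem.

The result also applies outside clustering. It determines, up to the same factors, the query complexity of approximate symmetric Nash equilibria in symmetric common-payoff games. It also gives an unconditional lower bound for approximate KKT points of quadratic programs on the simplex.

## 2 Dominant Set Clustering

To obtain a cluster, DSC computes a local solution of the standard quadratic problem

$$
\text{maximize } f(x)=x^TAx\quad\text{over}\quad\Delta=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_ix_i=1\Big\}
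$$

and takes its support. We study the cost of one such computation.

**Definition 1.** For a symmetric matrix $A$, the *gap* of $x\in\Delta$ is

$$
g_A(x)=\max_i\,(Ax)_i-x^TAx .
$$

This is half of the Frank-Wolfe gap of $f$, and it is the quantity tested by the algorithms in [15]. It vanishes exactly at the stationary points, which include all local maximizers.

The condition $g_A(x)\le\epsilon$ says that $(x,x)$ is an $\epsilon$-Nash equilibrium of the game $(A,A)$. It is implied by the $\epsilon$-KKT condition of [10], which requires $(Ax)_j\ge\max_i(Ax)_i-\epsilon$ whenever $x_j>0$.

## 3 Frank-Wolfe Optimization and the Query Model

Standard FW picks $i\in\arg\max_j(Ax)_j$ and moves from $x$ toward the $i$-th vertex of $\Delta$ by line search. Updating $Ax$ takes one column of $A$ and $O(n)$ time. The following bound is known [16, 15]. All proofs are in the appendix.

**Proposition 1.** For every symmetric $A$ with entries in $[0,1]$, standard FW started at a vertex reaches gap at most $\epsilon$ within $2/\epsilon^2$ iterations.

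We compare FW with the following class of algorithms.

**Definition 2.** A *query algorithm* knows $n$ and $\epsilon$, reads entries of $A$ one at a time, and outputs a point of $\Delta$. It may be randomized and adaptive. Its cost is the number of entries it reads.

A grid argument, as in [3], shows that sparse solutions exist.

**Proposition 2.** Every similarity matrix has a point of gap at most $\epsilon$ with at most $\lceil1/\epsilon\rceil$ nonzero components.

The gap of such a point can be computed from $n\lceil1/\epsilon\rceil$ entries. Hence neither the size of solutions nor the cost of checking them can explain a bound of order $n/\epsilon^2$.

## 4 Hard Instances for Dominant Set Clustering

We hide a chain of about $1/\epsilon$ blocks in the matrix, so that every point of small gap has constant mass on the last block. Each block splits into many tracks, only one of which continues. The name of this track is secret-shared among about $1/\epsilon$ hidden objects, each of which takes about $n$ queries to find. At a point of small gap, the quadratic form decodes the secret and favors the true track. An algorithm that has found only a small fraction of the hidden objects is unlikely to learn anything about it.

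Hiding a path and directing all other points to its start goes back to Aldous [1]; see also [13]. A rapidly growing distance penalty was used to control mixed equilibria by Babichenko and Rubinstein [2]. We combine these ideas with additive secret sharing and Reed-Solomon codes [19].

**Parameters.** Let $\epsilon$ be small and $n\ge\epsilon^{-21}$. Logarithms are in base 2. Let $R$ be the power of two with $\log^3(1/\epsilon)\le R<2\log^3(1/\epsilon)$, and let $D$ be the largest integer with $\epsilon\le R^{-D-14}$. Then $D^3\le R$, $n\ge R^{21D}$, and $D\to\infty$ as $\epsilon\to0$. Asymptotic notation refers to $\epsilon\to0$ and is uniform in everything else. We use the scales

$$
\eta=R^{-2},\quad \rho=R^{1-D},\quad \kappa=R^{-D},\quad h=R^{-D-1},
$$

$$
\tau=R^{-D-2},\quad \sigma=R^{-D-5},\quad \epsilon_0=R^{-D-13},
$$

and the sizes

$$
T=R^{D-5},\quad G=R^{D-1},\quad k=DG,\quad q=R^3,\quad M=q^{2D},
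$$

$$
r=R^{2D},\quad L=2DT,\quad N=\lfloor n/(4L)\rfloor\ge n/R^D .
$$

Fix a public partition of $V$ into two sides,

$$
X=Z\cup P_0\cup\dots\cup P_L,\qquad Y=Y_0\cup\dots\cup Y_T .
$$

Here $|Z|=|P_0|=r$, and $|P_a|=|Y_t|=N$ for $a,t\ge1$. The remainder $Y_0$ has at least $n/2$ objects. Below, some objects receive roles. An object outside $Z$ without a role is *plain*. We first define an auxiliary symmetric matrix $B$, including its diagonal.

**The Tree.** The tree $\mathcal T$ consists of an origin $o$ and *blocks* $1,\dots,T$. Each block has two parts:

- a *connector*, which is a path of $D$ nodes whose last node is the *hub*;
- $M$ *tracks*, each a path of $D$ nodes whose first node is adjacent to the hub.

The tracks of a block are named by the polynomials of degree less than $2D$ over $\mathbb F_q$. One track $\pi_t$ of block $t$ is *true*. The first node of connector 1 is adjacent to $o$. The first node of connector $t+1$ is adjacent to the last node of track $\pi_t$.

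The depth of a node is its distance from $o$. Each node of depth $a$ is represented by its own $r$ objects of $P_a$. For $i,j\in X\setminus Z$, let $d(i,j)$ be the distance between their nodes. If either object is plain, set $d(i,j)=\infty$, even when $i=j$. Define

$$
\psi(d)=\begin{cases}0,& d\le1,\\ R^{d-D},& 2\le d\le D,\\ 1,& d>D.\end{cases}
$$

Let $p(0)=0$. Let $p(a)=p(a-1)+\kappa$ at depths of connector nodes, and $p(a)=p(a-1)-\sigma$ at depths of track nodes. Let $\theta(0)=\eta$, and $\theta(a)=3\eta+\rho a$ for $a\ge1$. For $i\in P_a$, write $p_i=p(a)$ and $\theta_i=\theta(a)$. Note that $0\le p_i\le\rho L=o(\eta)$. For $i,j\in X\setminus Z$ and $z,z'\in Z$, set

$$
B_{ij}=1-\psi(d(i,j))+p_i+p_j,\qquad B_{zi}=1-\theta_i,\qquad B_{zz'}=1-2\eta .
$$

The set $Z$ serves to exclude stationary points that are spread over the tree or lie off it.

**The Groups.** Each block $t$ has $G$ *groups*. Each group has a fixed point $\alpha\in\mathbb F_q$, and every point is used by $G/q$ groups of the block. A group has $D$ *slots*. Each slot has a *share* in $\mathbb F_q$ and a *tag* in $\{1,\dots,M\}$. The shares of a group sum to $\pi_t(\alpha)$.

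The objects of a group are divided into *cells*.

- Each slot has a *source* and a *needle*. Each of these is a cell with one object.
- Each slot has a cell of $qM$ *relays*, labelled by the pairs $(s,\nu)\in\mathbb F_q\times\{1,\dots,M\}$. The relay labelled by the slot's share and tag is *correct*.
- The group has one cell of $q^D$ *gates*, labelled by the vectors $(s_1,\dots,s_D)\in\mathbb F_q^D$. The gate labelled by the group's shares is *correct*. A gate *favors* track $\pi$ of its block if $s_1+\dots+s_D=\pi(\alpha)$.

Needles lie in $Y_0$. The sources, relays and gates of block $t$ lie in $Y_t$. For $i,j\in Y$, the entry $B_{ij}$ is

- $0$, if $i$ and $j$ lie in the same cell, including when $i=j$;
- $1+\frac14$, if one is a needle and the other is the source or the correct relay of its slot;
- $1+\frac1{4D}$, if one is a gate $(s_1,\dots,s_D)$ and the other is a relay $(s_a,\nu)$ of the $a$-th slot of the same group, for some $a$ and $\nu$;
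- $1$, otherwise.

For $i\in X$ and $j\in Y$, the entry $B_{ij}$ is

- $4+h$, if $j$ is a source and $i$ represents a node of the same block;
- $4+a\tau$, if $j$ is a gate and $i$ represents the $a$-th node of a track that $j$ favors;
- $4$, otherwise.

The similarity matrix $A$ is obtained from $B/5$ by setting the diagonal to zero.

**Random Choices.** The *layout* of a block specifies the objects of each node, the object of each labelled relay and gate, and the set of $k$ sources. It does not specify the slot of any source. For each block, choose the following uniformly and independently: the layout, the true track, a bijection between sources and slots, the tags, and one needle in $Y_0$ for each source. Then choose the shares of each group uniformly, subject to their sum.

If two needles coincide, call the instance *degenerate* and set $A=0$. This has probability at most $(Tk)^2/|Y_0|=o(1)$.

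## 5 Analysis of Query Complexity

The classical lower bounds for FW on the simplex rest on sparsity and give $\Omega(1/\epsilon)$ iterations [6, 14]. Recent bounds for linear minimization methods concern convex problems on strongly convex sets [11, 12]. The $\epsilon^{-2}$ bound in [4] counts gradients of general smooth functions, and its hard functions are not quadratic. Entry-query bounds of order $n/\epsilon^2$ are known for approximating global optima in linear classification [7] and correlation clustering [9]. KKT points of quadratic programs are CLS-complete to compute at exponentially small accuracy [8, 10]. For two-player potential games with $n$ strategies, [2] gives an $\Omega(n^c)$ bound, for some $c>0$, at polynomially small accuracy. None of these results gives the dependence on $n$ and $\epsilon$ for our problem.

We first locate all points of small gap, and then show that they are hard to find. In Lemmas 1–4, the instance is nondegenerate and $x\in\Delta$ satisfies $g_A(x)\le\epsilon$.

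Write $x(U)$ for the mass of a set $U$ of objects, and $x_v$ for the mass of the objects representing node $v$. Let $\beta_t$ be the total mass of the nodes of block $t$, and let $F_\pi$ be the mass of the gates that favor track $\pi$. Put $\mu=x(X\setminus Z)$ and $\omega=x(Z)$.

Fix a weighted median $c$ of $\mathcal T$, so that each component of $\mathcal T-c$ has mass at most $\mu/2$. We call these components *branches*. Write $d_i=d(i,c)$ and $S(U)=\sum_{i\in U}x_i\psi(d_i)$.

**Lemma 1.** We have $g_B(x)\le\epsilon_0$, $x(X)\ge1/3$ and $x(Y)\ge1/3$.

**Lemma 2.** If $\beta_t\ge1/70$, then $F_{\pi_t}=\Omega(R^{-2})$, and $F_\pi=o(R^{-3})$ for every other track $\pi$ of block $t$.

**Lemma 3.** We have $\mu\ge1/30$, and the plain objects of $X$ have mass $O(\epsilon_0)$. The union $U$ of the branches not containing $o$ satisfies $S(U)=O(\epsilon_0)$. Moreover, one of the following holds:

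(a) $\omega=\Omega(1)$ and $c\ne o$;

(b) $\eta\omega=O(\epsilon_0)$ and $S(X\setminus Z)=O(\epsilon_0)$.

**Lemma 4.** We have $\beta_T\ge1/70$.

**Lemma 5.** Run a query algorithm of cost at most $nR^{2D-7}$ on the random instance. Its output satisfies $\beta_T\ge1/70$ with probability at most $1/5+o(1)$.

**Theorem 1.** For every sufficiently small $\epsilon>0$ and every $n\ge\epsilon^{-21}$, there is a distribution over $n\times n$ similarity matrices with the following property. Every query algorithm that reads at most

$$
\frac{n}{\epsilon^2\log^{112}(1/\epsilon)}
$$

entries returns a point of gap at most $\epsilon$ with probability less than $1/4$.

Theorem 1 and Proposition 1 give Corollary 1.

**Corollary 1.** For small $\epsilon$ and $n\ge\epsilon^{-21}$, the worst-case cost of reaching gap $\epsilon$ with probability $2/3$ is $n/\epsilon^2$, up to a factor polylogarithmic in $1/\epsilon$. The same holds for symmetric $\epsilon$-Nash equilibria of symmetric common-payoff games with payoffs in $[0,1]$, and the lower bound also holds for $\epsilon$-KKT points. In particular, for no $\gamma>0$ can a method guarantee gap $\operatorname{polylog}(n)\,t^{-1/2-\gamma}$ after reading $O(nt)$ entries.

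## 6 Conclusion

We showed that standard FW and InImDyn have nearly optimal worst-case running time for the optimization step of DSC. Dropping concavity raises the cost from $O(n/\epsilon)$ to about $n/\epsilon^2$, although sparse solutions continue to exist. Sampling and multiple starts cannot avoid this, so substantially faster methods must use additional structure in the data.

We did not optimize the exponents 21 and 112. Some condition on $n$ is necessary, since the matrix has only $n^2$ entries. The complexity for $n$ close to $\epsilon^{-2}$ remains open, as does the need for the logarithmic factor.

## Appendix – Proofs

In the proofs of Lemmas 1–4, we call $u_i=(Bx)_i$ the *payoff* of object $i$, and $\delta_i=\max_ju_j-u_i\ge0$ its *deficit*. Thus $g_B(x)=\sum_ix_i\delta_i$. Objects representing the same node have the same payoff, so we use these terms for nodes too. Once $g_B(x)\le\epsilon_0$ is known, the objects of deficit at least $\delta$ have total mass at most $\epsilon_0/\delta$.

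### Proof of Proposition 1

Let $g=g_A(x)$, and let $i$ be the chosen vertex. A step of size $\gamma$ increases $f$ by

$$
2\gamma g+\gamma^2\big(a_{ii}-2(Ax)_i+f(x)\big)\ge2\gamma g-2\gamma^2 .
$$

Taking $\gamma=g/2$ shows that line search gains at least $g^2/2$. The claim follows from $0\le f\le1$. ∎

### Proof of Proposition 2

Let $s=\lceil1/\epsilon\rceil$, and maximize $f$ over the points of $\Delta$ whose components are multiples of $1/s$. If $x_j>0$, moving mass $1/s$ from $j$ to $i$ changes $f$ by

$$
2\big((Ax)_i-(Ax)_j\big)/s-2a_{ij}/s^2\le0 .
$$

Hence $(Ax)_i-(Ax)_j\le1/s$. Averaging over $j$ with weights $x_j$ gives the claim. ∎

### Proof of Lemma 1

We have $x^TBx\ge5x^TAx$. If $B_{ii}=0$, then $(Bx)_i=5(Ax)_i$. Otherwise $i$ lies in $Z$, represents a node, or is plain. In each case at least $r$ objects have the same row of $B$ as $i$. One of them, $j$, has $x_j\le1/r$, and then $5(Ax)_j\ge(Bx)_i-2/r$. Therefore $g_B(x)\le5\epsilon+2/r\le\epsilon_0$.

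Entries of $B$ within a side lie in $[0,5/4]$, and entries between the sides lie in $[4,4+h]$. Suppose one side has mass below $1/3$. Its objects have payoff above $8/3$, while objects on the other side have payoff at most $(4+h)/3+5/6$. The other side then has constant deficit and mass above $2/3$, contradicting $g_B(x)\le\epsilon_0$. ∎

### Proof of Lemma 2

Let $u_*=4x(X)+x(Y)$ and $\delta_*$ be the payoff and the deficit of a plain object of $Y$. For an object $i$ in a cell $C$,

$$
u_i-u_*=I_i-x(C).
$$

Here the *input* $I_i\ge0$ collects the excesses $\frac14$, $\frac1{4D}$, $h$ and $a\tau$ in row $i$, weighted by $x$.

*Upper bounds on masses.* Consider a group $\Gamma$ of any block $b$. Linked cells of $\Gamma$ interact with weight at most $\frac14$ or $\frac1{4D}$, and these weights sum to at most $1/2$ at each cell. Only $D+1$ cells receive input from $X$, and this input is at most $h\beta_b$. Using $2yy'\le y^2+y'^2$ and $h\beta_by\le y^2/4+h^2\beta_b^2$, we get

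$$
\sum_{i\in\Gamma}x_i(u_i-u_*)\le-\frac14\sum_{C\subseteq\Gamma}x(C)^2+(D+1)h^2\beta_b^2. \tag{1}
$$

Summing over all groups and using $\sum_b\beta_b^2\le1$ gives

$$
x(Y)\,\delta_*=\sum_{i\in Y}x_i\delta_i+\sum_{i\in Y}x_i(u_i-u_*)\le\epsilon_0+(D+1)Gh^2=o(h).
$$

Thus $\delta_*=o(h)$. Put $g_\Gamma=\sum_{i\in\Gamma}x_i\delta_i$. Since $\delta_i\ge u_*-u_i$, (1) also gives

$$
\sum_{C\subseteq\Gamma}x(C)^2\le4g_\Gamma+4(D+1)h^2. \tag{2}
$$

*Lower bounds on masses.* Since $u_i-u_*\le\delta_*$, we have

$$
x(C)\ge I_i-o(h)\qquad\text{for all } i\in C. \tag{3}
$$

Each source of block $t$ has input at least $h/70$, so it has mass $\Omega(h)$. By (3) again, each needle of the block has mass $\Omega(h)$, and then so does each relay cell.

*Decoding.* Call a group of block $t$ *sound* if $g_\Gamma\le h^2/R$. At most $\epsilon_0R/h^2=G/R^9$ groups are not sound.

Fix a sound group. By (2), its gate cell has mass $O(\sqrt D\,h)$. In each slot, the correct relay receives input $\Omega(h)$ from the needle, whereas an incorrect relay has input $O(h/\sqrt D)$. So incorrect relays have deficit $\Omega(h)$ and total mass $O(g_\Gamma/h)=o(h)$. Every correct relay therefore has mass $\Omega(h)$.

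The correct gate now has input $\Omega(h)$, so the gate cell has mass $\Omega(h)$ by (3). Compare an incorrect gate with the correct one. Slots where their labels agree give them equal input. Each slot where they differ gives the correct gate an advantage of $\Omega(h/D)$. Their inputs from $X$ differ by at most $D\tau=o(h/D)$. Hence incorrect gates have deficit $\Omega(h/D)$. Over all sound groups, their total mass is $O(D\epsilon_0/h)=O(DR^{-12})$.

Every correct gate favors $\pi_t$, so

$$
F_{\pi_t}\ge\Omega(Gh)-O(DR^{-12})=\Omega(R^{-2}).
$$

Let $\pi\ne\pi_t$. The two polynomials agree at fewer than $2D$ points. Thus only $O(DG/q)$ groups are unsound or have $\pi(\alpha)=\pi_t(\alpha)$. By (2), the squared masses of all gate cells of the block sum to $O(DGh^2)$. By the Cauchy-Schwarz inequality, the gates of these exceptional groups have mass

$$
O(DGh/\sqrt q)=O(DR^{-7/2})=o(R^{-3}).
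$$

In the remaining groups, only incorrect gates favor $\pi$. Hence $F_\pi=o(R^{-3})$. ∎

### Proof of Lemma 3

For $i\in X\setminus Z$, define

$$
\Psi(i)=\sum_{j\in X\setminus Z}x_j\psi(d(i,j)),\qquad H(i)=\mu p_i-\omega\theta_i+\sum_{j\in Y}(B_{ij}-4)x_j .
$$

The last sum lies in $[0,h]$. Note that $\Psi(c)=S(X\setminus Z)$. With $\bar u=4x(Y)+x(X)+\sum_{j\in X\setminus Z}x_jp_j$, we have

$$
u_i=\bar u+H(i)-\Psi(i). \tag{4}
$$

Here $H(o)=-\eta\omega$, and $H(i)=-3\eta\omega+o(\eta)$ for $i\notin P_0$. For $z\in Z$ we have $u_z=\bar u-2\eta\omega-\sum_{j\in X\setminus Z}x_j(\theta_j+p_j)$, so

$$
-2\eta\omega-3\eta\mu-o(\eta)\le u_z-\bar u\le-2\eta\omega-\eta\mu. \tag{5}
$$

Comparing $z$ with the origin and using $\mu+\omega\ge1/3$ gives

$$
\delta_z\ge\eta/3-\Psi(o). \tag{6}
$$

*Mass outside $Z$.* Suppose $\mu<1/30$, so that $\omega\ge3/10$. By (4) and (5), each $i\in X\setminus(Z\cup P_0)$ has

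$$
\delta_i\ge u_z-u_i\ge\eta\omega-3\eta\mu-o(\eta)=\Omega(\eta).
$$

These objects have mass $O(\epsilon_0/\eta)=o(\eta)$, and hence $\Psi(o)=o(\eta)$. Now (6) gives $\omega\delta_z=\Omega(\eta)$, a contradiction. Thus $\mu\ge1/30$.

*Far objects.* Call $i\in X\setminus Z$ *far* if $d_i\ge D-1$. Plain objects are far. The median property gives $\Psi(i)\ge\mu\psi(d_i)/2$ for all $i$. A far object has $\psi(d_i)\ge1/R=R\eta$, so

$$
\delta_i\ge u_z-u_i\ge\Psi(i)-O(\eta)=\Omega(\psi(d_i)).
$$

Consequently,

$$
S(\text{far objects})=O(\epsilon_0). \tag{7}
$$

In particular, far objects have mass $O(R\epsilon_0)$, and plain objects of $X$ have mass $O(\epsilon_0)$.

*Intermediate distances.* Let $U$ be any union of branches. Take a branch $Q\subseteq U$, the neighbor $c'$ of $c$ in $Q$, and a node $w\in Q$ with $2\le d_w\le D-2$. We compare $w$ with $c'$.

Plain objects contribute zero to $\Psi(w)-\Psi(c')$. A node $v\notin Q$ contributes

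$$
x_v\big(\psi(d_v+d_w)-\psi(d_v+1)\big)\ge0 .
$$

If $v$ is not far, then $\psi(d_v+1)\le\psi(d_v+d_w)/R$, so this contribution is at least $x_v\psi(d_w)/2$. The nodes outside $Q$ that are not far have mass at least $\mu/2-o(1)$.

A node $v\in Q$ contributes at least $-x_v\psi(d_v-1)$. If $v$ is not far, then $\psi(d_v-1)\le\psi(d_v)/R$. The far nodes are covered by (7). Altogether,

$$
\Psi(w)-\Psi(c')\ge\Omega(\psi(d_w))-S(U)/R-O(\epsilon_0).
$$

The depths of $w$ and $c'$ differ by at most $D$, so

$$
H(c')-H(w)\ge-O(D\rho)-2\eta\omega\,\mathbf 1[w=o].
$$

Since $D\rho=o(\psi(2))$, (4) yields

$$
\delta_w\ge\Omega(\psi(d_w))-S(U)/R-O(\epsilon_0)-2\eta\omega\,\mathbf 1[w=o].
$$

Multiply by $x_w$ and sum over all such $w\in U$. The left side is at most $\epsilon_0$, and $\sum_wx_w\psi(d_w)\ge S(U)-O(\epsilon_0)$ by (7). Absorbing the term $S(U)/R$, we obtain

$$
S(U)=O\big(\epsilon_0+\eta\omega\,\mathbf 1[o\in U]\big). \tag{8}
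$$

This proves the claim about the branches not containing $o$. It also gives $\Psi(c)=O(\epsilon_0+\eta\omega)$.

*The two cases.* By (4), (5) and the last bound,

$$
\delta_z\ge u_c-u_z\ge\eta\mu-O(\eta\omega)-o(\eta).
$$

So there is an absolute constant $\omega_0>0$ such that $\omega<\omega_0$ implies $\delta_z=\Omega(\eta)$. If $c=o$, no branch contains $o$, so $\Psi(o)=O(\epsilon_0)$, and (6) again gives $\delta_z=\Omega(\eta)$. In both situations, $\omega\delta_z\le\epsilon_0$ gives $\eta\omega=O(\epsilon_0)$, and then $\Psi(c)=O(\epsilon_0)$. This is (b). Otherwise (a) holds. ∎

### Proof of Lemma 4

We show that $c$ lies in block $T$. All nodes outside that block then lie in one branch, so $\beta_T\ge\mu/2-O(\epsilon_0)\ge1/70$.

Suppose $c$ is not in block $T$. We claim that $c$ has a neighbor $c^+$ with two properties:

(i) The union $U$ of the branches not containing $c^+$ has $S(U)=O(\epsilon_0)$.

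(ii) $H(c^+)-H(c)\ge\Omega(\sigma)$, and $H(c)-H(c')\ge\Omega(\sigma)$ for every other neighbor $c'$ of $c$.

*Case (a) of Lemma 3.* Let $c^+$ be the neighbor toward $o$. Lemma 3 gives (i). Along every edge toward $o$, the function $H$ increases by at least $\omega\rho-\kappa-h=\Omega(\rho)$. This gives (ii).

*Case (b) of Lemma 3.* Let $c^+$ be the neighbor toward block $T$. Property (i) is immediate, and $\omega\theta_i=O(\epsilon_0)$ for all $i$. Consider an edge incident to $c$, with endpoints $v$ and $v'$, where $v'$ is the deeper one.

If $v'$ is a connector node, then moving from $v$ to $v'$ leads toward block $T$, and

$$
H(v')-H(v)\ge\mu\kappa-h-O(\epsilon_0)=\Omega(\kappa).
$$

Otherwise $v'$ lies on a track $\pi$ of a block $t$, and $c$ is the hub or a track node of that block. The mass at distance at least 2 from $c$ is $O(\epsilon_0/\psi(2))=o(1)$. At most one neighbor of $c$ lies outside block $t$, and its mass is at most $\mu/2$. Hence $\beta_t\ge\mu/2-o(1)\ge1/70$, and Lemma 2 applies. The sources contribute equally to $H(v)$ and $H(v')$, so

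$$
H(v')-H(v)=-\mu\sigma+\tau F_\pi+O(\epsilon_0).
$$

Recall that $\tau=R^3\sigma$. The right side is at least $\Omega(R\sigma)$ for the true track, and at most $-\Omega(\sigma)$ for any other track. So $H$ increases toward block $T$ along every edge at $c$, by the amount required in (ii).

*The contradiction.* Let $c'\ne c^+$ be a neighbor of $c$. Moving from $c'$ to $c$ increases distances only to nodes in the branch of $c'$. Hence $\Psi(c)-\Psi(c')\le S(U)=O(\epsilon_0)$. By (4) and (ii), $\delta_{c'}=\Omega(\sigma)$. All such neighbors together therefore have mass $O(\epsilon_0/\sigma)=O(R^{-8})$.

Moving from $c$ to $c^+$ increases distances only to $c$ and to nodes of $U$. Since $\psi(1)=0$ and $\psi(d+1)\le R\psi(d)$ for $d\ge2$,

$$
\Psi(c^+)-\Psi(c)\le\psi(2)\,O(R^{-8})+R\,S(U)=O(R^{-D-6})=o(\sigma).
$$

Thus $\delta_c=\Omega(\sigma)$ and $x_c=o(1)$.

The nodes of $U$ at distance at least 2 from $c$ have mass at most $S(U)/\psi(2)=o(1)$. The plain objects of $X$ also have mass $o(1)$. So the branch of $c^+$ has mass $\mu-o(1)>\mu/2$, contradicting the choice of $c$. ∎

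### Proof of Lemma 5

By conditioning on its random bits, assume that the algorithm is deterministic. We run it against a simulated oracle that reveals the random choices gradually. Let $K=\lfloor kn/(100R)\rfloor$. For small $\epsilon$, the algorithm makes at most $nR^{2D-7}\le KT/2$ queries.

*The simulation.* The oracle works in phases $t=1,\dots,T-1$, and stops if the last phase ends. At the start of phase $t$, it reveals the layout of block $t$ and all choices of earlier blocks.

A source of block $t$ is *opened* as soon as it is queried together with its needle. It is also opened once it has been queried, during this phase, with at least half of the objects of $Y_0$. Opening a source reveals its needle, slot, share and tag.

After any such opening, the current query is answered as if all objects with unrevealed roles were plain. If two revealed needles coincide, the answer is 0. The phase *ends early* if $k/R$ sources have been opened, or if the opened sources fill all slots of a group. Otherwise it ends after $K$ queries.

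Condition on the history before a query in phase $t$. The following are then mutually independent:

- the choices of later blocks, which have their original distribution;
- the true track $\pi_t$, which is uniform;
- the bijection between unopened sources and remaining slots, which is uniform;
- the tags of the remaining slots, which are uniform;
- the needles of the unopened sources, each uniform on the objects of $Y_0$ not yet tried with that source in this phase. There are at least $n/4$ such objects.

Indeed, the history imposes separate constraints on the needles, the bijection, the tags and the shares. It fixes at most $D-1$ shares in each group, and any such collection of shares is independent of $\pi_t$.

*Wrong answers are unlikely.* On a nondegenerate instance, a simulated answer can be wrong only for three kinds of pairs.

1. The pair is an unrevealed needle of block $t$ and its correct relay. Both the tag and the needle must match, which has conditional probability at most $4/(Mn)$.
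2. The pair represents a node of track $\pi_t$ and a node of connector $t+1$. A connector depth contains only one node, so this has conditional probability at most $r/(MN)$. Every other pair of a revealed and an unrevealed node has distance greater than $D$.
3. The pair consists of two distinct objects with roles in later blocks. Every part of the partition used by those blocks has at least $N$ objects, of which at most $R^{8D}$ have roles. These are placed symmetrically within each part and independently across parts. The conditional probability is at most $(R^{8D}/N)^2$.

Since $N\ge n/R^D$ and $n\ge R^{21D}$, each bound is $O(R^{-3D}/n)$. There are at most $nR^{2D}$ queries. So, with probability $1-o(1)$, the instance is nondegenerate and the real and simulated runs agree for as long as the simulation lasts.

*Early ends are unlikely.* Condition on the history at the start of a phase. A query hits the needle of an unopened source with conditional probability at most $4/n$. Opening a source in the other way takes at least $n/4$ queries. The expected number of openings in the phase is therefore at most $8K/n\le0.08\,k/R$. By Markov's inequality, it reaches $k/R$ with probability at most $0.08$.

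The slots of the opened sources are drawn uniformly without replacement. A uniform sample of $k/R$ of the $k$ slots contains a given group with probability at most $R^{-D}$. It thus contains some group with probability at most $GR^{-D}=1/R$. Altogether, a phase ends early with probability at most $1/10$.

At most $T/2$ phases can last for $K$ queries. Finishing all $T-1$ phases therefore requires at least $T/2-1$ early ends. Their expected number is at most $T/10$, so this has probability at most $1/5+o(1)$.

*The output.* The simulation does not depend on the layout of block $T$. Each fixed object represents a node of that block with probability at most $R^{8D}/N=o(1)$. Conditional on any output produced during the simulation, the expectation of $\beta_T$ is therefore $o(1)$. By Markov's inequality, $\beta_T\ge1/70$ has probability $o(1)$. Adding the three error probabilities proves the lemma. ∎

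### Proof of Theorem 1

Use the distribution of Section 4. The choice of $D$ gives $\epsilon>R^{-D-15}$, and $R^{37}\le\log^{112}(1/\epsilon)$ for small $\epsilon$. Hence

$$
\frac{n}{\epsilon^2\log^{112}(1/\epsilon)}\le\frac{nR^{2D+30}}{R^{37}}=nR^{2D-7}.
$$

By Lemma 4, the algorithm can succeed only if the instance is degenerate or its output has $\beta_T\ge1/70$. The first event has probability $o(1)$. By Lemma 5, the second has probability at most $1/5+o(1)$. Their sum is less than $1/4$ for sufficiently small $\epsilon$. ∎
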